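\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\bu}{\mathbf u}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{\bf Reflected stochastic control with pure-jump noise: nonexistence of optimal controls and an integral test for feedback laws}
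\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical verification theorem of Liu and Wei for reflected control problems with jumps yields an optimal control provided that the closed-loop equation has a unique strong solution. We study how far this proviso can be removed for the system $\mathrm dX=u\dd t+\mathrm dL$, where $L$ is a L\'evy process in $\R^n$, $n\ge2$, with L\'evy measure $\mu$ and no Gaussian part. The answer depends on
$$\cI(\mu)=\int_{|z|\le1}|z|^2\log(1/|z|)\,\mu(\mathrm dz).$$
For every infinite $\mu$ with $\cI(\mu)<\infty$, we construct a problem with smooth data and a smooth solution of the HJB obstacle problem that has no optimal control in the strong formulation, from any initial pair. The cause is a bounded continuous time-dependent drift without strong solutions. For $\alpha$-stable noise this drift can be $\beta$-H\"older in space for any $\beta<1-\alpha/2$. Conversely, suppose that the small jumps are comparable in all directions and of order greater than one. If $\cI(\mu)=\infty$, then every bounded measurable drift has a unique strong solution. For such noises, the Zvonkin--Veretennikov theorem therefore holds if and only if $\cI(\mu)=\infty$.
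\end{abstract}

\noindent{\bf Keywords.} Stochastic verification theorem; feedback control law; strong solution; L\'evy process; regularization by noise; shear flow.

\smallskip
\noindent{\bf AMS Mathematics subject classification.} 93E20; 60H10; 60G51.

\section{Introduction}

Reflected backward stochastic differential equations were introduced by El Karoui et al.\ \cite{EK} and extended to Poisson noise by Hamad\`ene and Ouknine \cite{HO}. Liu and Wei \cite{LW} use them to define the cost of a controlled jump-diffusion on a fixed Wiener--Poisson space, and relate the value function to an obstacle problem for a partial integro-differential equation (PIDE). Their Theorem 5.1 starts from a classical solution of the PIDE and a feedback law that minimizes the Hamiltonian. It concludes that this law is optimal if it is \emph{admissible}, that is, if the closed-loop equation has a unique strong solution. Their Remark 5.1 suggests that the theory of equations with irregular coefficients may supply mild conditions for admissibility.

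The most favourable case for this suggestion is a controlled drift with additive noise,
\begin{equation}\label{intro}
\mathrm dX_s=u_s\dd s+\mathrm dL_s .
\end{equation}
If $L$ is a Brownian motion, every bounded measurable feedback law is admissible, by the theorems of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}. Tanaka, Tsuchiya and Watanabe \cite{TTW} treated bounded measurable drifts for one-dimensional symmetric $\alpha$-stable noise with $\alpha>1$. In higher dimensions, the results for stable noise require regularity of order $\beta>1-\alpha/2$. See Priola \cite{Pr}, Chen, Song and Zhang \cite{CSZ} and Chen, Zhang and Zhao \cite{CZZ} for H\"older drifts, and Zhang \cite{Zh} for Sobolev drifts.

The classical equations without strong solutions have either a path-dependent drift (Tsirelson \cite{Ts1}) or an irregular noise coefficient (Barlow \cite{Ba}; see Bass, Burdzy and Chen \cite{BBC} for stable noise). Wang and Zhang \cite{WZ} turned the Brownian examples into control problems without optimal controls. Cox and Robinson \cite{CR} found a martingale control problem whose optimal equation has no strong solution from the origin. For additive noise and a Markovian drift, the closest work is that of Hess-Childs and Rowan \cite{HR}. They use random multiscale velocity fields to show that the known thresholds for pathwise uniqueness are sharp for Brownian and fractional Brownian noise.

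Here $L$ is a pure-jump L\'evy process with L\'evy measure $\mu$, and we obtain two results.

The first is a counterexample (Theorem \ref{th-neg}). Let $n\ge2$, and let $\mu$ be \emph{any} infinite L\'evy measure with $\cI(\mu)<\infty$. We construct a smooth running cost, convex in the control, for which the PIDE has a smooth solution with a continuous minimizing feedback law, and yet no optimal control exists. We assume no symmetry, scaling or nondegeneracy of $\mu$, and we do not use uniqueness in law. When the jump coefficient is bounded by $1\wedge|e|$, the example satisfies all the hypotheses (H$_1$)--(H$_5$) and (C) of \cite{LW} except (H$_3$), the finiteness of the intensity measure. No such example exists if $\mu$ is finite or $n=1$. For stable noise, the construction also shows that the exponent $1-\alpha/2$ cannot be lowered for time-dependent drifts.

The second result shows that the logarithm in $\cI(\mu)$ is the true boundary (Theorem \ref{th-pos}). Under the nondegeneracy condition (N) below, $\cI(\mu)=\infty$ implies that every measurable feedback law is admissible. For example, if $n\ge2$ and
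\begin{equation}\label{ex}
\mu(\mathrm dz)=\frac{\mathbf 1_{\{|z|<1/2\}}\dd z}{|z|^{n+2}\,(\log(1/|z|))^{p}},\qquad p>1,
\end{equation}
then the Zvonkin--Veretennikov theorem holds for $p\le2$ and fails for $p>2$. We know of no earlier pure-jump noise in dimension $n\ge2$ for which it was shown to hold.

Several ingredients are borrowed. Alternating sinusoidal shears go back to Pierrehumbert \cite{Pi}, and the use of a multiscale field with a Berry--Esseen estimate to separate solutions is in \cite{HR}. Negative moments of a two-point motion appear in \cite{BS}, the resampling argument is in the spirit of \cite{Ts2}, and Lemma \ref{avg} uses the freezing device of \cite{DF}. Our drift is deterministic: its wave vectors and time frequencies are tuned to the symbol of $L$, so that the noise supplies all the randomness. This is what excludes every strong solution at once. For the second result, we apply the \emph{Brownian} Zvonkin transformation separately at each scale, with the very small jumps playing the role of the Brownian motion.

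Section 2 fixes the notation. Section 3 formulates the control problem and states the results. Section 4 contains the counterexample, and Section 5 proves the admissibility theorem.

\section{Preliminaries}

Let $E=\R^l\setminus\{0\}$, and let $\nu$ be a measure on $E$ with $\int_E(1\wedge|e|^2)\nu(\mathrm de)<\infty$. Let $N$ be a Poisson random measure on $(0,\infty)\times E$ with intensity $\mathrm dt\,\nu(\mathrm de)$, compensated measure $\tilde N$ and natural filtration $(\cF^N_t)$. We fix a $\sigma$-field $\cH$ independent of $N$, and a filtration $\FF=(\cF_t)$ satisfying the usual conditions such that, up to null sets,
$$\cF_t^N\subset\cF_t\subset\cF^N_t\vee\cH .$$
The filtration of \cite{LW} is of this form, with $\cH$ generated by the Brownian motion and by the Poisson measure up to time $0$. A \emph{strong solution} is an $\FF$-adapted c\`adl\`ag solution. The solutions we construct are even adapted to the completion of $(\cF^N_t)$.

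Given a Borel map $\gamma:E\to\R^n$ with $\int_E(1\wedge|\gamma|^2)\dd\nu<\infty$, set
$$L_t=\int_0^t\!\!\int_{|\gamma|\le1}\gamma(e)\tilde N(\mathrm ds,\mathrm de)+\int_0^t\!\!\int_{|\gamma|>1}\gamma(e)N(\mathrm ds,\mathrm de).$$
Its L\'evy measure $\mu$ is the image of $\nu$ under $\gamma$, restricted to $\R^n\setminus\{0\}$. We write $\E e^{ik\cdot L_t}=e^{-t\Psi(k)}$ and
$$\psi(k)=\operatorname{Re}\Psi(k)=\int(1-\cos k\cdot z)\,\mu(\mathrm dz),\quad
H(r)=\int\Big(1\wedge\frac{|z|^2}{r^2}\Big)\mu(\mathrm dz),\quad
m(r)=\int_{|z|\le r}|z|^2\mu(\mathrm dz).$$
The function $H$ is continuous and nonincreasing, and $H(0+)$ is the total mass of $\mu$. By Fubini's theorem,
\begin{equation}\label{fub}
\int_0^1m(r)\frac{\mathrm dr}r=\cI(\mu),\qquad \int_0^1rH(r)\dd r=\cI(\mu)+\tfrac12H(1).
\end{equation}
The following condition is used only for the positive result.

\begin{description}
\item[(N)] There are $c_0>0$ and $\alpha\in(1,2)$ such that, for all $r\in(0,1]$ and all unit vectors $v$,
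$$\int_{|z|\le r}(v\cdot z)^2\mu(\mathrm dz)\ge c_0\max\{m(r),\,r^{2-\alpha}\}.$$
\end{description}
It holds for the measures \eqref{ex} and for nondegenerate stable measures of index greater than one.

We shall use the continuous-time Heyde--Brown inequality. Here $\mathcal N$ is the standard normal distribution function.

\begin{lemma}[Haeusler \cite{Ha}]\label{HB}
There is an absolute constant $C$ such that every real square-integrable c\`adl\`ag martingale $R$ on $[0,\tau]$ with $R_0=0$ satisfies
$$\sup_x|\PP(R_\tau\le x)-\mathcal N(x)|\le C\Big(\E|\langle R\rangle_\tau-1|^2+\E\sum_{t\le\tau}|\Delta R_t|^4\Big)^{1/5}.$$
\end{lemma}

\section{Reflected control problems with additive jumps}

\subsection{Formulation of the control problem}

Let $U$ be the closed unit ball of $\R^n$, and let $T>0$. A control is a $U$-valued $\FF$-progressively measurable process. The state solves \eqref{intro} on $[t,T]$ with $X_t=x$. Throughout, the data satisfy:

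\begin{description}
\item[(A)] The functions $f(t,x,u)$, $h(t,x)$ and $\Phi(x)$ are bounded and Lipschitz, and $\Phi\le h(T,\cdot)$.
\end{description}
The cost and the value function are
\begin{equation}\label{cost}
\begin{gathered}
J(t,x;u)=\essinf_{\tau}\E\Big[\int_t^\tau f(s,X_s,u_s)\dd s+h(\tau,X_\tau)\mathbf 1_{\{\tau<T\}}+\Phi(X_T)\mathbf 1_{\{\tau=T\}}\,\Big|\,\cF_t\Big],\\
W(t,x)=\essinf_uJ(t,x;u),
\end{gathered}
\end{equation}
where $\tau$ ranges over stopping times with values in $[t,T]$. A control is \emph{optimal} if $J(t,x;u)=W(t,x)$ a.s. Formula \eqref{cost} is the Snell envelope representation of the reflected backward equation with driver $f$ and upper obstacle $h$. Thus, when $|\gamma(e)|\le1\wedge|e|$, this is Problem (C)$_{t,x}$ of \cite{LW} with $b=u$, $\sigma=0$ and a driver independent of $(y,z,v)$.

With $\mathcal A$ the generator of $L$, the associated PIDE is
\begin{equation}\label{pide}
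\max\Big\{V-h,\ -\partial_tV-\mathcal AV-\min_{u\in U}\big[u\cdot\nabla V+f(t,x,u)\big]\Big\}=0,\qquad V(T,\cdot)=\Phi .
\end{equation}

\begin{definition}
A \emph{classical solution} of \eqref{pide} is a solution $V\in C_b^{1,2}([0,T]\times\R^n)$. A \emph{feedback law} is a Borel map $\bu:[0,T]\times\R^n\to U$. It is \emph{minimizing} if it attains the minimum in \eqref{pide} everywhere. It is \emph{admissible} if, for every $(t,x)$, the equation
\begin{equation}\label{loop}
X_s=x+\int_t^s\bu(r,X_r)\dd r+L_s-L_t,\qquad s\in[t,T],
\end{equation}
has a unique strong solution.
\end{definition}

Every classical solution has a minimizing feedback law, by measurable selection. We record the verification argument in the present setting; compare \cite[Theorem 5.1]{LW}.

\begin{lemma}\label{ver}
Let $V$ be a classical solution and $\bu$ a minimizing feedback law. If \eqref{loop} has a strong solution $X$, then $\bu(\cdot,X_\cdot)$ is optimal and $V(t,x)=W(t,x)$.
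\end{lemma}

\begin{proof}
For any control, $V(s,X_s)+\int_t^sf\dd r$ is a submartingale by It\^o's formula. Since $V\le h$, we get $V(t,x)\le J(t,x;u)$. Under the feedback control, this process is a martingale up to $\tau=T\wedge\inf\{s\ge t:V(s,X_s)=h(s,X_s)\}$. By right continuity, $V=h$ at $(\tau,X_\tau)$ on $\{\tau<T\}$. Using this $\tau$ in \eqref{cost} gives the reverse inequality.
\end{proof}

\subsection{The main results}

\begin{theorem}\label{th-neg}
Let $n\ge2$, let $\mu$ be infinite, and suppose that $\cI(\mu)<\infty$. There are a continuous feedback law $\bu$ and a weight $w(t)\ge0$, positive outside a countable set, with the following properties.
\begin{enumerate}
\item[\rm(i)] Equation \eqref{loop} has no strong solution, for any $(t,x)\in[0,T)\times\R^n$.
\item[\rm(ii)] The cost $f(t,x,u)=w(t)|u-\bu(t,x)|^2$ belongs to $C_b^\infty$. For this $f$, $\Phi=0$ and $h=T+1$, the value function is $W=0$. It is a classical solution of \eqref{pide}, and $\bu$ is minimizing.
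\item[\rm(iii)] This problem has no optimal control, for any $(t,x)\in[0,T)\times\R^n$.
\end{enumerate}
If moreover $H(r)\asymp r^{-\alpha}$ on $(0,1]$ for some $\alpha\in(0,2)$, and $0<\beta<1-\alpha/2$, then $\bu$ can be chosen so that $|\bu(t,x)-\bu(t,x')|\le2|x-x'|^\beta$ for all $t,x,x'$.
\end{theorem}

\begin{theorem}\label{th-pos}
Assume {\rm(N)} and $\cI(\mu)=\infty$. For every bounded Borel $b:[0,\infty)\times\R^n\to\R^n$ and every initial pair, the equation $\mathrm dX_s=b(s,X_s)\dd s+\mathrm dL_s$ has a strong solution, and pathwise uniqueness holds.
\end{theorem}

The other two hypotheses of Theorem \ref{th-neg} are needed for elementary reasons.

\begin{proposition}\label{easy}
If $n=1$ or $\mu$ is finite, then \eqref{loop} has a strong solution for every continuous feedback law and every initial pair.
\end{proposition}

\begin{proof}
For $n=1$, the drifts $\sup_y\{\bu(t,y)-k|x-y|\}$ are Lipschitz in $x$ and decrease to $\bu$ locally uniformly as $k\to\infty$. Their solutions decrease, by comparison for the ordinary differential equation satisfied by $X-L$. The limit solves \eqref{loop}.

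If $\mu$ is finite, then between the jumps of $L$ equation \eqref{loop} is a deterministic equation with a bounded continuous right-hand side. Its set of solutions is nonempty and compact, and has a closed graph as a function of the initial pair. Take a Borel selection and restart it at each jump.
\end{proof}

\begin{corollary}\label{cor}
Let $n\ge2$.
\begin{enumerate}
\item[\rm(a)] Under {\rm(N)}, the following are equivalent:
\begin{enumerate}
\item[\rm(1)] $\cI(\mu)=\infty$;
\item[\rm(2)] every feedback law is admissible;
\item[\rm(3)] whenever \eqref{pide} has a classical solution, an optimal control exists for every initial pair.
\end{enumerate}
\item[\rm(b)] The condition $\nu(E)<\infty$ holds if and only if, for every $\gamma$ with $|\gamma(e)|\le1\wedge|e|$, the existence of a classical solution with a continuous minimizing feedback law implies the existence of optimal controls.
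\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Theorem \ref{th-pos} gives (1)$\Rightarrow$(2), and Lemma \ref{ver} gives (2)$\Rightarrow$(3). Since (N) forces $\mu$ to be infinite, Theorem \ref{th-neg} gives (3)$\Rightarrow$(1).

In (b), if $\nu(E)<\infty$, use Proposition \ref{easy} and Lemma \ref{ver}. If $\nu(E)=\infty$, take $\gamma(e)=(1\wedge|e|^2,0,\dots,0)$. Then $\mu$ is infinite and $\cI(\mu)<\infty$, so Theorem \ref{th-neg} applies.
\end{proof}

\begin{remark}
The law $\bu$ of Theorem \ref{th-neg} is bounded and continuous, so \eqref{loop} has weak solutions by the usual tightness argument. They have cost zero. The failure is therefore one of adaptedness, and not a lack of compactness or convexity. Our results do not decide the case where $\cI(\mu)=\infty$ and (N) fails, the endpoint $\beta=1-\alpha/2$, or whether the counterexample can be made independent of time.
\end{remark}

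\section{Nonexistence of optimal controls}

In this section $n\ge2$ and $\mu$ is infinite. Theorem \ref{th-neg} reduces to the following statement.

\begin{proposition}\label{drift}
Let $a:(0,1]\to(0,1]$ be continuous and nondecreasing, with $a(0+)=0$. Suppose that, for some $p>0$,
\begin{equation}\label{amp}
\int_0^1\frac{rH(r)}{a(r)^2}\dd r<\infty,\qquad a(r)\ge H(r)^{-p}\ \text{ for small }r .
\end{equation}
Let $0\le t_*<t^*$ and $\bar r\in(0,1]$. There is a continuous $b:\R\times\R^n\to\R^n$, vanishing for $t\notin(t_*,t^*)$, such that:
\begin{enumerate}
\item[\rm(i)] for each $t$ there is $r\le\bar r$ with $|b(t,\cdot)|\le a(r)$ and $|\nabla b(t,\cdot)|\le a(r)/r$;
\item[\rm(ii)] $b$ is of class $C_b^\infty$ on $\{|t-t_*|\ge\delta\}\times\R^n$ for every $\delta>0$;
\item[\rm(iii)] no $\FF$-adapted c\`adl\`ag process satisfies $\mathrm dX_t=b(t,X_t)\dd t+\mathrm dL_t$ on $[t_*,t^*]$.
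\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th-neg}]
By \eqref{fub}, $I(r)=\int_0^r\rho H(\rho)\dd\rho$ is finite. The function $a=1\wedge\max\{H^{-1},I^{1/4}\}$ satisfies the hypotheses of Proposition \ref{drift}, because $\int_0^1I'I^{-1/2}\dd r<\infty$. When $H(r)\asymp r^{-\alpha}$ and $0<\beta<1-\alpha/2$, we may instead take $a(r)=r^\beta$.

Let $T_i=T(1-2^{-i})$ for $i\ge0$. Apply the proposition on $[T_i,T_{i+1}]$ with $\bar r=2^{-i}$, and let $\bu$ be the sum of the resulting drifts. It is continuous and takes values in $U$. If $a(r)=r^\beta$, the H\"older bound follows from $r^\beta\min\{2,d/r\}\le2d^\beta$. Every interval $[t,T]$ with $t<T$ contains some $[T_i,T_{i+1}]$, which proves (i).

Let $\Sigma=\{T_i:i\ge0\}\cup\{T\}$. Take nonnegative functions $w_i\in C_c^\infty(\R\setminus\Sigma)$, $i\ge1$, whose positivity sets cover $\R\setminus\Sigma$. Scale them so that $w_i(t)|u-\bu(t,x)|^2$ has $C^i$ norm at most $2^{-i}$ on $\R\times\R^n\times U$, and put $w=\sum_iw_i$. Then $f\in C_b^\infty$ and $0\le f\le1$. The function $0$ solves \eqref{pide}, and $\bu$ is minimizing. Since $h=T+1$, stopping before $T$ is never profitable, so $J(t,x;u)=\E[\int_t^Tf\dd s\,|\,\cF_t]$.

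For an open set $O\supset\Sigma$, the law $\bu\mathbf 1_{\{t\notin O\}}$ is uniformly Lipschitz in $x$, and its cost is at most the Lebesgue measure of $O$. Hence $W=0$, which proves (ii). An optimal control would satisfy $u_s=\bu(s,X_s)$ almost everywhere, contradicting (i).
\end{proof}

\subsection{The effect of one shear}

We first choose wave vectors on which the noise acts at its full rate.

\begin{lemma}\label{wave}
There is $c_1=c_1(n)\in(0,1)$ such that, for every $r>0$ and every line $\ell$ through the origin, some $k\in\R^n$ satisfies
$$|k|\le1/r,\qquad \operatorname{dist}(k,\ell)\ge c_1/r,\qquad c_1H(r)\le\psi(k)\le2H(r).$$
\end{lemma}

\begin{proof}
On the ball $\{|k|\le1/r\}$ we have $1-\cos k\cdot z\le2(1\wedge|z/r|^2)$. The mean of $1-\cos k\cdot z$ over this ball is at least $c(1\wedge|z/r|^2)$, where $c=c(n)>0$. Hence $\psi\le2H(r)$ on the ball, and $\psi\ge cH(r)/2$ on a proportion at least $c/4$ of it. The points within distance $c_1/r$ of $\ell$ form a proportion $O(c_1^{n-1})$. Take $c_1$ small.
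\end{proof}

The displacement produced by a shear with such a wave vector is nearly Gaussian, whatever its initial phase.

\begin{lemma}\label{clt}
Let $k\in\R^n$ and $\tau>0$ satisfy $\tau\psi\ge1$, where $\psi=\psi(k)$. Put $\varsigma=\sqrt{\tau/(2\psi)}$. There is $\omega\in\R$ such that, for every $\phi\in\R$ and every Borel $\chi:[0,\tau]\to[0,1]$ with $\int_0^\tau(1-\chi)\dd t\le1/\psi$, the variable
$$S=\int_0^\tau\chi(t)\cos(\phi+\omega t+k\cdot L_t)\dd t$$
satisfies $\sup_x|\PP(S\le\varsigma x)-\mathcal N(x)|\le C(\tau\psi)^{-1/5}$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Put $q_1=\Psi(k)-i\omega$ and $q_2=\Psi(2k)-2i\omega$. Both choices $\omega=\operatorname{Im}\Psi(k)\pm\psi$ give $|q_1|=\sqrt2\psi$. The two corresponding values of $q_2$ are $4\psi$ apart, so we can fix the sign with $|q_2|\ge2\psi$.

Let $Z_t=e^{i(\phi+\omega t+k\cdot L_t)}$, and let $\tilde N_L$ be the compensated jump measure of $L$. For $j=1,2$, It\^o's formula gives
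\begin{equation}\label{mart}
M^{(j)}_t:=Z_t^j-Z_0^j+q_j\int_0^tZ_s^j\dd s=\int_0^t\!\!\int Z_{s-}^j(e^{ijk\cdot z}-1)\,\tilde N_L(\mathrm ds,\mathrm dz).
\end{equation}
The martingale $R=\operatorname{Re}(M^{(1)}/q_1)$ therefore satisfies $|S-R_\tau|\le3/\psi$ and $|\Delta R|\le\sqrt2/\psi$. From $2(\operatorname{Re}y)^2=|y|^2+\operatorname{Re}(y^2)$ and $\int|e^{ik\cdot z}-1|^2\mu(\mathrm dz)=2\psi$, we obtain
$$\Big|\frac{\langle R\rangle_\tau}{\varsigma^2}-1\Big|\le\frac1\tau\Big|\int_0^\tau Z_s^2\dd s\Big|\le1 .$$
Also $\E|M^{(2)}_\tau|^2=2\tau\psi(2k)\le8\tau\psi$. Hence \eqref{mart} with $j=2$ gives $\E|\int_0^\tau Z_s^2\dd s|^2\le6\tau/\psi$. Consequently
$$\E|\langle R/\varsigma\rangle_\tau-1|^2\le\frac6{\tau\psi},\qquad
\E\sum_{t\le\tau}|\Delta R_t/\varsigma|^4\le\frac{2\,\E\langle R\rangle_\tau}{\psi^2\varsigma^4}\le\frac8{\tau\psi}.$$
Apply Lemma \ref{HB} to $R/\varsigma$, and note that $|S-R_\tau|/\varsigma\le5(\tau\psi)^{-1/2}$.
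\end{proof}

The next lemma converts this approximation into a negative moment bound outside a small event.

\begin{lemma}\label{ball}
Let $\sup_x|\PP(\xi\le x)-\mathcal N(x)|\le\delta$ with $0<\delta\le1$. Let $c\in\R$ and $0<\lambda\le\bar\lambda$. Put
$$\rho=|\sin(c+\lambda\xi)|,\qquad \Lambda=1+2/\lambda,\qquad \eps=(8+2\bar\lambda)\sqrt\delta .$$
Then $\PP(\Lambda\rho\le\eps)\le2\eps$ and $\E[\rho^{-1/2};\Lambda\rho>\eps]\le3+4\lambda^{-1/2}$.
\end{lemma}

\begin{proof}
For $0<y<1$, the set $\{x:|\sin(c+\lambda x)|\le y\}$ consists of intervals of length at most $\pi y/\lambda$, repeated with period $\pi/\lambda$. The sum of the normal density over a progression with this period is at most $(2\pi)^{-1/2}+\lambda/\pi$. So the set has Gaussian measure at most $\Lambda y$.

At most $2+\lambda\delta^{-1/2}$ of the intervals meet $[-\delta^{-1/2},\delta^{-1/2}]$. On each of them, the law of $\xi$ and the Gaussian law differ by at most $2\delta$. Moreover $\PP(|\xi|>\delta^{-1/2})\le3\delta$. Thus $\PP(\rho\le y)\le\Lambda y+\eps$, and this is trivially true for $y\ge1$.

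Taking $y=\eps/\Lambda$ proves the first claim. We also get $\PP(\rho\le y,\ \Lambda\rho>\eps)\le2\Lambda y$ for every $y>0$. Hence
$$\E[\rho^{-1/2};\Lambda\rho>\eps]\le\int_0^\infty\min\{1,2\Lambda x^{-2}\}\dd x=2\sqrt{2\Lambda}\le3+4\lambda^{-1/2}.\qedhere$$
\end{proof}

\subsection{Proof of Proposition \ref{drift}}

\emph{Step 1: the scales.} Put $K=128/c_1^2$ and
$$\tau(r)=\frac{4K^2r^2H(r)}{a(r)^2}+H(r)^{-1/2},\qquad
R(r)=\frac{a(r)}K\sqrt{\frac{\tau(r)}{H(r)}}=\Big(4r^2+\frac{a(r)^2}{K^2H(r)^{3/2}}\Big)^{1/2}.$$
The function $R$ is continuous and $R(r)\ge2r$. Also $R(0+)=0$. Given a small $r_0\le\bar r$, we can therefore choose successively $r_j\in(0,r_{j-1}/2]$ with $R(r_j)=r_{j-1}$. Write $a_j,H_j,\tau_j$ for the values of $a,H,\tau$ at $r_j$.

By \eqref{amp}, for $j\ge1$,
\begin{equation}\label{Hj}
H_j^{-p-3/4}\le a_jH_j^{-3/4}\le Kr_{j-1}\le K2^{1-j}r_0 .
\end{equation}
The intervals $(r_j/2,r_j]$ are disjoint, and $H/a^2$ is nonincreasing. Hence
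$$\sum_{j\ge1}\frac{r_j^2H_j}{a_j^2}\le3\int_0^{r_0}\frac{rH(r)}{a(r)^2}\dd r .$$
It follows that $\sum_{j\ge1}\tau_j$, and $\sum_{j\ge1}H_j^{-c}$ for any fixed $c>0$, tend to $0$ with $r_0$.

\smallskip
\emph{Step 2: the drift.} Choose $k_j$, $j\ge0$, by Lemma \ref{wave} with $r=r_j$, taking $\ell=\R k_{j-1}$ when $j\ge1$. The sine of the angle between $k_j$ and $k_{j-1}$ is at least $c_1$. So there are unit vectors $v_j$ with
$$v_j\cdot k_j=0,\qquad c_1^2/r_{j-1}\le v_j\cdot k_{j-1}\le1/r_{j-1}.$$
Let $\psi_j=\psi(k_j)$ and $\varsigma_j=\sqrt{\tau_j/(2\psi_j)}$. Since $a_j\sqrt{\tau_j/H_j}=Kr_{j-1}$,
\begin{equation}\label{gain}
64\le\lambda_j:=a_j\varsigma_j\,v_j\cdot k_{j-1}\le\bar\lambda:=K/\sqrt{2c_1}.
\end{equation}
Let $\delta_j=C(\tau_j\psi_j)^{-1/5}$, with $C$ from Lemma \ref{clt}, and let $\eps_j=(8+2\bar\lambda)\sqrt{\delta_j}$. We have $\tau_j\psi_j\ge c_1H_j^{1/2}$. By Step 1, we can fix $r_0$ so small that
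$$\tau_j\psi_j\ge1\quad(j\ge1),\qquad \sum_{j\ge1}\eps_j\le\frac18,\qquad 2\sum_{j\ge1}\tau_j<t^*-t_* .$$

Set $t_j=t_*+2\sum_{i>j}\tau_i$ for $j\ge0$. Set $s_j=t_j+\tau_j$ for $j\ge1$, and $s_0=t_0$. For $j\ge1$, define
\begin{equation}\label{b}
b(t,x)=a_j\,\chi_j(t-s_j)\cos(k_j\cdot x+\omega_jt)\,v_j,\qquad t\in[s_j,t_{j-1}],
\end{equation}
and let $b=0$ at all other times. Here $\omega_j$ is given by Lemma \ref{clt} for $(k_j,\tau_j)$, and $\chi_j\in C_c^\infty((0,\tau_j);[0,1])$ satisfies $\int_0^{\tau_j}(1-\chi_j)\dd t\le1/\psi_j$. Thus each shear is preceded by a pause $[t_j,s_j]$, and finer shears act earlier. Since $a_j\to0$, the drift is continuous. Properties (i) and (ii) are clear.

\smallskip
\emph{Step 3: resampling.} Suppose that $X$ is an $\FF$-adapted solution on $[t_*,t^*]$. It is then a nonanticipating functional of $N$, depending measurably on $\cH$. Enlarge the space by an independent copy $N^*$ of $N$, and let $\cG_t=\cH\vee\cF_t^N\vee\cF_t^{N^*}$.

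Fix $J\ge1$. Let $N'$ equal $N^*$ on $(t_*,s_J]\times E$, and equal $N$ elsewhere. Let $X'$ be the same functional evaluated at $N'$. It solves the equation driven by the corresponding process $L'$, whose increments after $s_J$ are those of $L$. Put
$$D=X-X',\qquad \rho_j=\big|\sin\big(\tfrac12k_j\cdot D_{s_j}\big)\big|,\quad 0\le j\le J .$$

Let $\cH_J$ be generated by $\cH$ and the restriction of $N$ to the complement of $(t_*,s_J]\times E$. The variables $Y=e^{ik_0\cdot X_{t_0}}$ and $Y'=e^{ik_0\cdot X'_{t_0}}$ are conditionally independent and identically distributed given $\cH_J$. Since $s_J\downarrow t_*$, the $\sigma$-fields $\cH_J$ increase to $\cH\vee\sigma(N)$. By martingale convergence,
\begin{equation}\label{zero}
4\,\E\rho_0^2=\E|Y-Y'|^2=2\,\E\big|Y-\E[Y|\cH_J]\big|^2\longrightarrow0\qquad(J\to\infty).
\end{equation}
We now bound $\rho_0$ from below, uniformly in $J$.

\smallskip
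\emph{Step 4: the initial separation.} During the pause $[t_J,s_J]$ the drift vanishes. The increments of $L$ and $L'$ over this interval are independent of each other and of $\cG_{t_J}$. Therefore $|\E e^{ik_J\cdot D_{s_J}}|\le e^{-2\tau_J\psi_J}\le e^{-2}$, and $\E\rho_J^2\ge2/5$. The event $\Omega_J=\{\rho_J\ge1/2\}$ thus has probability at least $1/5$.

\smallskip
\emph{Step 5: propagation.} Let $1\le j\le J$. On $[s_j,t_{j-1}]$ the drift is orthogonal to $k_j$. So $k_j\cdot X$ and $k_j\cdot X'$ both have the increments of $k_j\cdot L$ there. On the following pause, $D$ is constant. The formula for a difference of cosines gives
$$D_{s_{j-1}}=D_{s_j}+2a_j\rho_jS_j\,v_j,\qquad
S_j=\int_0^{\tau_j}\chi_j(t)\cos\big(\phi_j+\omega_jt+k_j\cdot(L_{s_j+t}-L_{s_j})\big)\dd t,$$
with a $\cG_{s_j}$-measurable phase $\phi_j$. Hence
$$\rho_{j-1}=\big|\sin\big(\tfrac12k_{j-1}\cdot D_{s_j}+\lambda_j\rho_j\,S_j/\varsigma_j\big)\big| .$$
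By Lemma \ref{clt}, the conditional distribution function of $S_j/\varsigma_j$ given $\cG_{s_j}$ is within $\delta_j$ of $\mathcal N$. Define recursively
$$\Omega_{j-1}=\Omega_j\cap\Big\{\Big(1+\frac2{\lambda_j\rho_j}\Big)\rho_{j-1}>\eps_j\Big\}\in\cG_{s_{j-1}},$$
so that $\rho_j>0$ on $\Omega_j$. On $\Omega_j$, Lemma \ref{ball} with $\lambda=\lambda_j\rho_j$ and \eqref{gain} give
$$\PP(\Omega_j\setminus\Omega_{j-1}\,|\,\cG_{s_j})\le2\eps_j,\qquad
\E\big[\rho_{j-1}^{-1/2}\mathbf 1_{\Omega_{j-1}}\,\big|\,\cG_{s_j}\big]\le3+\tfrac12\rho_j^{-1/2}.$$
Since $\rho_J^{-1/2}\le2$ on $\Omega_J$, downward induction yields
$$\PP(\Omega_0\,|\,\Omega_J)\ge\tfrac34,\qquad \E\big[\rho_0^{-1/2}\mathbf 1_{\Omega_0}\,\big|\,\Omega_J\big]\le6 .$$
By Markov's inequality, $\PP(\rho_0\ge24^{-2}\,|\,\Omega_J)\ge1/2$. So $\PP(\rho_0\ge24^{-2})\ge1/10$ for every $J$. This contradicts \eqref{zero} and proves (iii). \qed

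\section{Admissibility of measurable feedback laws}

In the construction above, the time needed to double a separation $r$ is of order at least $r^2H(r)$. We now prove a bound of the same type for all bounded drifts. When $\cI(\mu)=\infty$, the doubling times have an infinite sum, so two solutions with the same starting point cannot separate.

Write $b_\eta$ for the mollification of $b$ in $x$ by a fixed smooth probability kernel, rescaled to have support in the ball of radius $\eta$. Set $b_0=b$. In the next two statements, $M$ is a L\'evy process without Gaussian part relative to some filtration $(\cG_t)$. Its L\'evy measure $\tilde\mu$ satisfies, with $\alpha\in(1,2)$,
\begin{equation}\label{low}
\int_{|z|\le\rho}(v\cdot z)^2\tilde\mu(\mathrm dz)\ge c_0\rho^{2-\alpha}\qquad(0<\rho\le1,\ |v|=1).
\end{equation}

\subsection{The time needed to double a separation}

For a bounded Borel function $g(t,x)$, put
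$$[g]=\sup\Big\{\Big|\int g(t,x)\varphi(x)\dd x\Big|:\ t\ge0,\ \|\varphi\|_{L^1}+\|\nabla\varphi\|_{L^1}\le1\Big\}.$$

\begin{lemma}\label{avg}
Let $Y$ be an adapted process such that $Y-M$ has $1$-Lipschitz paths, and let $\kappa=(\alpha-1)/16$. Every Borel $g$ with $|g|\le1$ satisfies
$$\E\sup_{t\le1}\Big|\int_0^tg(s,Y_s)\dd s\Big|\le C[g]^\kappa .$$
The constant depends only on $n$, $\alpha$, $c_0$ and an upper bound for $\int_{|z|\le1}|z|^2\tilde\mu(\mathrm dz)$.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the Fourier multiplier $\vartheta(2^{-j}\xi)$ in $x$, where $\vartheta$ is smooth, even, equal to $1$ on $\{|\xi|\le1/2\}$ and supported in $\{|\xi|\le1\}$. For $j\ge1$, the function $g_j=(\Pi_j-\Pi_{j-1})g$ satisfies $|g_j|\le C$ and $|\nabla g_j|\le C2^j$.

Let $\Psi_j$ be the exponent of the compensated sum of the jumps of $M$ of size at most $2^{-j}$. On $\{1/4\le|\xi|\le1\}$, condition \eqref{low} gives $\operatorname{Re}\Psi_j(2^j\xi)\ge c2^{j\alpha}$. On the same set, the derivatives of $\xi\mapsto\Psi_j(2^j\xi)$ up to order $n+1$ are $O(4^j)$. The $L^1$ norm of the kernel of a multiplier supported in the unit ball is controlled by its $C^{n+1}$ norm. The remaining part of $M$ only adds a convolution with a probability measure. Thus
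$$\sup_x|\E g_j(t,x+M_\sigma)|\le C4^{(n+1)j}\exp(-c\sigma2^{j\alpha}),\qquad 0<\sigma\le1 .$$

Take $\sigma=2^{-j(1+\alpha)/2}$ and $d_j=2^j\sigma=2^{-j(\alpha-1)/2}$. Since $|Y_t-Y_{t-\sigma}-(M_t-M_{t-\sigma})|\le\sigma$, we obtain
$$\big|\E[g_j(t,Y_t)\,|\,\cG_{t-\sigma}]\big|\le Cd_j\qquad(t\ge\sigma).$$
Expanding the square gives $\E|\int_0^tg_j(s,Y_s)\dd s|^2\le Cd_j$ for $t\le1$. Using a time grid of mesh $d_j^{1/4}$ and the bound $|g_j|\le C$, we deduce $\E\sup_{t\le1}|\int_0^tg_j(s,Y_s)\dd s|\le Cd_j^{1/4}$.

If $g$ is continuous, summation over $j>J$ gives
$$\E\sup_{t\le1}\Big|\int_0^t(g-\Pi_Jg)(s,Y_s)\dd s\Big|\le C2^{-2\kappa J}.$$
This inequality is preserved under pointwise limits of functions bounded by $1$. It therefore holds for all Borel $g$ with $|g|\le1$. Finally, $|\Pi_Jg|\le C2^J[g]$. Choose $2^J\asymp[g]^{-1/2}$, or let $J\to\infty$ if $[g]=0$.
\end{proof}

\begin{proposition}\label{double}
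There are $\theta,r_*\in(0,1)$ and $Q\ge1$, depending only on $n,\alpha,c_0$, with the following property. Let $0<r\le r_*$. Suppose that $M$ is a martingale whose jumps are bounded by $r^Q$, and that $\int|z|^2\tilde\mu(\mathrm dz)=1$. Let $b$ be Borel with $|b|\le1$, and let $\eta_1,\eta_2\in[0,r^Q]$. If $Y^1,Y^2$ are adapted solutions of
$$\mathrm dY^i_t=b_{\eta_i}(t,Y^i_t)\dd t+\mathrm dM_t,\qquad |Y_0^1-Y_0^2|\le r,$$
then $\PP(\sup_{t\le\theta}|Y^1_t-Y^2_t|\ge2r)\le1/2$.
\end{proposition}

\begin{proof}
Put $\eta=r^{4/\kappa}$ and $Q=2+28/\kappa$, so that $r^Q\eta^{-7}=r^2$ and $\eta_i\le\eta$. The constants below do not depend on $r$ or on small $\theta$. The covariance matrix $A$ of $M_1$ satisfies $c_0I\le A\le I$. Let $\mathcal D=\frac12\operatorname{tr}(A\nabla^2)$, and let $P_t=e^{t\mathcal D}$ be the Gaussian semigroup. By Taylor's formula, the generator $\mathcal A_M$ of $M$ satisfies
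\begin{equation}\label{taylor}
\|\mathcal A_M\varphi-\mathcal D\varphi\|_\infty\le Cr^Q\|\nabla^3\varphi\|_\infty .
\end{equation}

\emph{Step 1: the Zvonkin transformation.} For small $\theta$, a contraction argument based on $\|\nabla P_t\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty$ gives an $\R^n$-valued solution of
$$G(t)=\int_t^\theta P_{s-t}\big[(I+\nabla G)b_\eta\big](s)\dd s,\qquad\text{that is,}\qquad \partial_tG+\mathcal DG+(I+\nabla G)b_\eta=0,\quad G(\theta)=0 .$$
The heat kernel bounds and differentiation of this formula give, for small $\theta$,
\begin{equation}\label{G}
\|G\|_\infty+\|\nabla G\|_\infty\le\tfrac17,\qquad \sup_t\|\nabla G(t)\|_{C^{1/2}}\le C,\qquad \|\nabla^kG\|_\infty\le C\eta^{-k}\quad(k\le5).
\end{equation}
We also use the classical estimate $\|\nabla^2\varphi\|_{L^p}\le C_p\|(\partial_t+\mathcal D)\varphi\|_{L^p}$ on $(0,\theta)\times\R^n$, valid for $\varphi(\theta)=0$ and $1<p<\infty$, with $C_p$ independent of $\theta$ \cite{Kr}. Apply it with $p=4(n+2)$ to $G$ multiplied by a cutoff in $x$. For $F=|\nabla^2G|^2$ and $q=2(n+2)$, this yields
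\begin{equation}\label{CZ}
\|F\|_{L^q((0,\theta)\times B)}\le C\qquad\text{for every unit cube }B .
\end{equation}

\emph{Step 2: an occupation estimate.} Let $\Gamma(t)=\int_t^\theta P_{s-t}F(s)\dd s$. Apply H\"older's inequality on each unit cube, and use \eqref{CZ} and the Gaussian decay of the kernel. This gives
$$\|\Gamma\|_\infty+\|\nabla\Gamma\|_\infty\le C\theta^{\frac12-\frac{n+2}{2q}}=C\theta^{1/4}.$$
By \eqref{G}, $\|\nabla^3\Gamma\|_\infty\le C\eta^{-7}$. For any $Y$ as in Lemma \ref{avg}, It\^o's formula for $\Gamma(t,Y_t)$ and \eqref{taylor} now show that
\begin{equation}\label{kry}
\E\int_0^\theta F(t,Y_t)\dd t\le C(\theta^{1/4}+r^2).
\end{equation}
In particular, this holds for $Y=\lambda Y^1+(1-\lambda)Y^2$ with $\lambda\in[0,1]$.

\smallskip
\emph{Step 3: the two solutions.} Put $Z^i_t=Y^i_t+G(t,Y^i_t)$. By It\^o's formula,
$$Z^i_t=Z^i_0+M_t+\int_0^t\nabla G(s,Y^i_{s-})\dd M_s+\int_0^tg^i(s,Y_s^i)\dd s+\mathcal R^i_t,\qquad g^i=(I+\nabla G)(b_{\eta_i}-b_\eta).$$
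The term $\mathcal R^i$ consists of the error \eqref{taylor} and a compensated jump integral with integrand $O(|z|^2\|\nabla^2G\|_\infty)$. Hence $\E\sup_{t\le\theta}|\mathcal R_t^i|\le Cr^Q\eta^{-3}\le Cr^2$.

For $\varphi$ as in the definition of $[\,\cdot\,]$, a translation of length at most $\eta$ changes $\varphi(I+\nabla G)$ by at most $C\eta^{1/2}$ in $L^1$, by \eqref{G}. Moving the mollifiers onto this function gives $[g^i]\le C\eta^{1/2}$. By Lemma \ref{avg},
$$\E\sup_{t\le\theta}\Big|\int_0^tg^i(s,Y^i_s)\dd s\Big|\le C\eta^{\kappa/2}=Cr^2 .$$

Let $\zeta$ be the first time at which the continuous process $|Y^1-Y^2|$ reaches $2r$. The mean value formula and \eqref{kry} give
$$\E\Big|\int_0^{\zeta\wedge\theta}\big(\nabla G(s,Y^1_{s-})-\nabla G(s,Y^2_{s-})\big)\dd M_s\Big|^2\le Cr^2(\theta^{1/4}+r^2).$$
On $\{\zeta\le\theta\}$ we have $|Z^1_\zeta-Z^2_\zeta|-|Z^1_0-Z^2_0|\ge\frac{12}7r-\frac87r=\frac47r$. The inequalities of Chebyshev and Markov therefore yield $\PP(\zeta\le\theta)\le C(\theta^{1/4}+r)$. Choose $\theta$ and $r_*$ small.
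\end{proof}

\subsection{Proof of Theorem \ref{th-pos}}

Dividing $X$, $b$ and $L$ by a constant preserves the hypotheses, so we assume $|b|\le1$. We also take the initial time to be $0$. With $Q$ from Proposition \ref{double}, put
$$\eps_j=2^{-2Qj},\qquad m_j=m(\eps_j),\qquad \mathcal J=\{j\ge j_0:\ m_j\ge j^{-2}\}.$$
Here $j_0$ is so large that $m_j\le1$ and $j^22^{-j}\le r_*$ for $j\ge j_0$. By \eqref{fub} and the monotonicity of $m$, we have $\sum_jm_j=\infty$. Hence
\begin{equation}\label{div}
\sum_{j\in\mathcal J}m_j=\infty .
\end{equation}

Let $X^1,X^2$ solve the equations with drifts $b_{\eta_1},b_{\eta_2}$, with the same initial point and the same noise $L$. They may be adapted to any filtration $(\cF_t)$ relative to which $L$ is a L\'evy process. Let $\zeta_j$ be the first time at which the continuous process $|X^1-X^2|$ reaches $2^{-j}$. We claim that
\begin{equation}\label{claim}
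\PP(\zeta_{j-1}-\zeta_j>\theta m_j\,|\,\cF_{\zeta_j})\ge\tfrac12\quad\text{on }\{\zeta_j<\infty\},\qquad\text{if } j\in\mathcal J\text{ and }\eta_1,\eta_2\le\eps_j .
\end{equation}

To see this, write $L_{\zeta_j+t}-L_{\zeta_j}=L'_t+L''_t$, where $L'$ is the compensated sum of the jumps of size at most $\eps_j$. The processes $L'$ and $L''$ are independent of each other and of $\cF_{\zeta_j}$. Set
$$M_t=\frac{L'_{m_jt}}{m_j},\qquad Y^i_t=\frac{X^i_{\zeta_j+m_jt}-L''_{m_jt}}{m_j},\qquad \tilde b(t,y)=b\big(\zeta_j+m_jt,\ m_jy+L''_{m_jt}\big).$$
Then $\mathrm dY^i=\tilde b_{\eta_i/m_j}(t,Y^i)\dd t+\mathrm dM$, and $M$ is a L\'evy martingale relative to $\cG_t=\cF_{\zeta_j+m_jt}\vee\sigma(L'')$. Its L\'evy measure has second moment $1$. For $\rho\le1$ and $|v|=1$, condition (N) gives
$$\int_{|z|\le\rho}(v\cdot z)^2\tilde\mu(\mathrm dz)=\frac1{m_j}\int_{|z|\le\eps_j\wedge m_j\rho}(v\cdot z)^2\mu(\mathrm dz)\ge c_0\min\{1,\ m_j^{1-\alpha}\rho^{2-\alpha}\}\ge c_0\rho^{2-\alpha}.$$
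So \eqref{low} holds with constants independent of $j$. The initial separation is $r=2^{-j}/m_j\in[2^{-j},r_*]$. The jumps of $M$ and the parameters $\eta_i/m_j$ are at most $j^22^{-2Qj}\le r^Q$. Under a regular conditional law of $(Y^1,Y^2,M)$ given $\cG_0$, the drift $\tilde b$ is deterministic. Proposition \ref{double} therefore applies and proves \eqref{claim}.

By \eqref{claim}, $\E e^{-\zeta_{j-1}}\le\frac12(1+e^{-\theta m_j})\,\E e^{-\zeta_j}$ for these $j$. For all other $j$ we have $\zeta_{j-1}\ge\zeta_j$. Thus, whenever $i<J$ and $\eta_1,\eta_2\le\eps_J$,
\begin{equation}\label{prod}
\E e^{-\zeta_i}\le\prod_{j\in\mathcal J,\ i<j\le J}\frac{1+e^{-\theta m_j}}2 .
\end{equation}
By \eqref{div}, the right-hand side tends to $0$ as $J\to\infty$.

Taking $\eta_1=\eta_2=0$ shows that $\zeta_i=\infty$ a.s.\ for every $i$. This is pathwise uniqueness.

For existence, let $X^\eta$ be the strong solution with the Lipschitz drift $b_\eta$, $\eta>0$. By \eqref{prod}, $X^\eta$ converges in probability, locally uniformly in time, as $\eta\to0$. The limit $X$ is adapted to the completed filtration of $L$, and $X-L$ has $1$-Lipschitz paths. For $0\le\eta\le\delta$ we have $[b_\eta-b_\delta]\le C\delta$. Apply Lemma \ref{avg} with $M=L$ to $X^\eta$ and to $X$, on consecutive unit time intervals. Since $b_\delta$ is continuous in $x$, we obtain
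$$\limsup_{\eta\to0}\E\Big|\int_0^tb_\eta(s,X^\eta_s)\dd s-\int_0^tb(s,X_s)\dd s\Big|\le C(1+t)\delta^\kappa$$
for every $\delta>0$. Hence $X$ solves the equation with drift $b$. \qed

\end{document}
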